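\documentclass[11pt]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[a4paper,margin=1.2in]{geometry}

\begin{document}

\title{Optimal Balanced $k$-Center Clustering in Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Balanced $k$-center clustering asks for $k$ clusters of small radius whose sizes lie between given lower and upper bounds. For constant $k$, Ding gave a $4$-approximation in $O(n\log n)$ time. Goyal and Jaiswal later reached the factor $2$ in metric spaces, but their algorithm takes at least quadratic time. We give a randomized $2$-approximation for any metric space that runs in expected time $O(nk\log k)+k^{O(k)}$. The first term is within a factor $O(\log k)$ of the query lower bound for ordinary $k$-center clustering. For constant $k$, the time stays linear even if every center must belong to its own cluster. Our main tool is a linear time method for sampling from a fractional dominating set of unknown radius. We also give a deterministic $3$-approximation in $O(nk)+2^{O(k)}$ time. Both factors are unconditionally optimal in nearly linear time: a factor below $2$ needs $\Omega(n^2)$ distance queries, and a deterministic factor below $3$ needs $\Omega(n^{3/2})$.
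\end{abstract}

\section{Introduction}

In $k$-center clustering, a set of points is divided into $k$ groups so that every point is close to the center of its group. The groups may have very different sizes. This is a drawback when each group is sent to one machine or served by one facility, and it motivates placing a lower and an upper bound on the sizes. Such applications also involve large inputs. A metric on $n$ points has $\Theta(n^2)$ distances, and a fast algorithm can read only a small part of them. In this paper, we determine how well balanced clustering can be approximated in linear time when $k$ is a constant.

We write $\|p-q\|$ for the distance between $p$ and $q$, and $B(c,\rho)$ for the set of input points at distance at most $\rho$ from $c$.

\begin{definition}
Let $P$ be a metric space of $n$ points, and let $k,L,U$ be integers with $1\le L\le\lfloor n/k\rfloor\le\lceil n/k\rceil\le U\le n$. A \emph{balanced clustering} is a partition $P_1,\dots,P_k$ of $P$ with $L\le|P_j|\le U$, together with centers $c_1,\dots,c_k\in P$, which may coincide. Its \emph{radius} is $\max_j\max_{p\in P_j}\|p-c_j\|$. Metric $k$-BCenter is the problem of minimizing the radius, and $r_{opt}$ denotes the minimum.
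\end{definition}

\begin{definition}
A balanced clustering is a \emph{$\lambda$-approximation} if its radius is at most $\lambda r_{opt}$. It is \emph{proper} if $c_j\in P_j$ for every $j$.
\end{definition}

\begin{remark}
The metric problem is stated in~\cite{Ding} for proper clusterings, but the algorithms of~\cite{Ding,GJ} may repeat a center. We treat both versions. A proper $\lambda$-approximation is also within a factor $\lambda$ of the best proper clustering. We assume $k\ge2$, since for $k=1$ any center gives a proper $2$-approximation.
\end{remark}

We use the real RAM and count a distance query as one step. If a query costs $D$, for instance $D=O(d)$ in $\mathbb{R}^d$, our time bounds grow by a factor of at most $D$.

\subsection{Related Work and Our Main Result}

Ordinary $k$-center clustering has a $2$-approximation, and a smaller factor is NP-hard~\cite{G85,HS85}. Gonzalez's algorithm~\cite{G85} takes $O(nk)$ time, and $\Omega(nk)$ queries are needed for any bounded factor~\cite{Bateni}. With size constraints and arbitrary $k$, Khuller and Sussmann~\cite{KS} obtained the factor $5$ for a uniform upper bound, and $6$ if the centers must be distinct. Ding, Hu, Huang, and Li~\cite{DHHL} obtained the factor $6$ for two-sided bounds.

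For constant $k$, Ding~\cite[Theorem 3 and Corollary 1]{Ding} gave a $4$-approximation in Euclidean and in metric spaces. It tries all $k^k$ tuples of Gonzalez's points, and tests each tuple by grouping the input points according to the balls that contain them. Goyal and Jaiswal~\cite{GJ} improved the metric factor to $2$, for many kinds of constraints. They cover $P$ by $O(k\log n)$ balls of radius at most $r_{opt}$ and try all tuples of their centers. The running time is $O(n^2\log n)$ plus $k^{O(k)}n$ calls to an assignment algorithm.

Distinct centers have been studied under upper bounds. Filtser and Gadekar~\cite{FG} and Dai, Li, and Peng~\cite{DLP} gave $(3+\epsilon)$-approximations for classes of objectives that include $k$-center. Feng et al.~\cite{Feng} recently gave a $2$-approximation for the sum of radii with uniform capacities. These algorithms run in $f(k)n^{O(1)}$ time for fixed $\epsilon$. To our knowledge, no $2$-approximation for Metric $k$-BCenter in subquadratic time has been given.

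\medskip\noindent\textbf{Our main result.}
We obtain the factor $2$ in linear time. The part of the running time that is exponential in $k$ is additive.

\begin{center}
\renewcommand{\arraystretch}{1.2}
\setlength{\tabcolsep}{5pt}
\begin{tabular}{l|c|l|l}
 & factor & running time & type\\\hline
Ding~\cite{Ding} & $4$ & $k^{O(k)}n\log n$ & deterministic\\
Goyal--Jaiswal~\cite{GJ} & $2$ & $k^{O(k)}n^{O(1)}$, at least $n^2$ & deterministic\\\hline
Theorem~\ref{the-main} & $2$ & $O(nk\log k)+k^{O(k)}$ & randomized\\
Theorem~\ref{the-proper} & $2$ & $O(nk^2\log k)+2^{O(k^2\log k)}$ & randomized, proper\\
Theorem~\ref{the-det} & $3$ & $O(nk)+2^{O(k)}$ & deterministic
\end{tabular}
\end{center}

A factor below $2$ needs $\Omega(n^2)$ queries already for $k=3$ (Theorem~\ref{the-lb2}). A deterministic factor below $3$ needs $\Omega(n^{3/2})$ queries already for $k=4$ (Theorem~\ref{the-lb3}). So the best factor attainable in nearly linear time for all constant $k$ is exactly $2$ with randomization, and exactly $3$ without it. These factors concern centers taken from the input. For centers placed freely in $\mathbb{R}^d$, we improve only the running time of~\cite{Ding} (Corollary~\ref{cor-euc}).

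We start from the observation of~\cite{GJ} that a point within $r_{opt}$ of an optimal center can replace that center at radius $2r_{opt}$. Only the $k$ unknown optimal centers need such a neighbor. Suppose that a distribution on $P$ gives mass $\Omega(1/k)$ to every ball of radius $r_{opt}$; up to scaling, this is a fractional dominating set. Then $O(k\log k)$ samples contain all the neighbors we need. Finding the distribution amounts to solving a matrix game. Even for a known radius and constant $k$, the sampling algorithm of Grigoriadis and Khachiyan~\cite{GK} takes order $n\log n$ time for this. We solve the game only on small submatrices, find the radius along the way, and spend only $O(k\log k)$ expected queries on a typical point.

Several of our tools are classical. The reweighting in Lemma~\ref{lem-game} follows Clarkson~\cite{Clarkson} and Br\"onnimann and Goodrich~\cite{BG}. Solving a random subproblem and keeping its violators is Clarkson's technique~\cite{Clarkson}. Lemma~\ref{lem-test} is a sequential test in the spirit of Wald~\cite{Wald}. Sampling centers for the large clusters while treating the small ones separately was used for the sum of radii by Jaiswal, Kumar, and Yadav~\cite{JKY}.

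Section~\ref{sec-select} shows how to find the best clustering from a given set of candidate centers. Section~\ref{sec-cand} constructs the candidates, and Section~\ref{sec-alg} gives the clustering algorithms. The lower bounds are in the Appendix.

\section{Computing the Best Clustering from Given Candidates}
\label{sec-select}

Let $S\subseteq P$ be a set of $s\ge1$ candidates. We look for a balanced clustering of minimum radius with centers in $S$, or for a proper one, in which case we assume $s\ge k$. We use the spatial partition of~\cite{Ding}. However, we keep a single partition for all choices of centers and update it as the radius changes.

Compute the distances of the $ns$ pairs in $P\times S$. Consider these pairs in order of distance, with ties broken by index; we never sort them. Let $E_t$ consist of the first $t$ pairs. Call $t$ \emph{feasible} if some clustering of the required kind assigns points to centers only along $E_t$. In the proper case, a center may always be assigned to itself. Feasibility is monotone in $t$, the value $ns$ is feasible, and the smallest feasible value gives a best clustering.

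The \emph{signature} of $p$ is $\{c\in S:(p,c)\in E_t\}$. Let $n_A$ be the number of points with signature $A$.

\begin{lemma}
\label{lem-flow}
Given the signatures and the numbers $n_A$, we can decide whether $t$ is feasible in $2^{O(s+k)}$ time. If it is, a corresponding clustering can be found in $O(n)$ additional time.
\end{lemma}
\begin{proof}
There are at most $2^{s+k}$ multisets of $k$ centers from $S$. For each of them, build a network with a node of supply $n_A$ for every $A\subseteq S$, and a node for every center that must receive between $L$ and $U$ units. Join $A$ to the centers that belong to $A$. Integral feasible flows correspond to balanced assignments, because points with equal signatures are interchangeable. A strongly polynomial flow algorithm finds an integral feasible flow whenever there is one.

In the proper case, we try only sets of $k$ distinct centers, remove them from the counts, and use the bounds $L-1$ and $U-1$.
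\qed
\end{proof}

We find the smallest feasible $t$ by bisection. The pairs whose ranks lie in the current search interval are kept in an array, which we split at its middle rank by linear time selection~\cite{BFPRT}. The sets $E_t$ of two consecutive probes differ only in pairs from this array. The arrays shrink geometrically, so the selections take $O(ns)$ time in total, and $O(ns)$ pairs are inserted or deleted in total.

Each insertion or deletion changes one bit of a signature and two counts. This takes constant time if $s\le\log_2n$. Otherwise $n<2^s$, and all updates together take $2^{O(s)}$ time. Finally, the $O(\log(ns))$ calls to Lemma~\ref{lem-flow} cost
\[
2^{O(s+k)}\log(ns)\le 2^{O(s+k)}+\log^2(ns).
\]
This proves the following theorem.

\begin{theorem}
\label{the-select}
A best balanced clustering with centers in $S$ can be computed deterministically in $O(ns)+2^{O(s+k)}$ time, using $ns$ distance queries. If $s\ge k$, the same holds for a best proper clustering.
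\end{theorem}

\section{Finding the Candidate Centers}
\label{sec-cand}

The size bounds play no role in this section. Let $r_0\le r_{opt}$ be the optimal radius of ordinary $k$-center clustering on $P$. Fix $O\subseteq P$ with $|O|\le k$ such that every point is within $r_0$ of $O$. The algorithm knows neither $r_0$ nor $O$. Put
\[
T=\lceil32k\ln n\rceil .
\]
For a list $\Lambda$ of $T$ points, possibly with repetitions, we say that $(\rho,\Lambda)$ \emph{supports} a point $p$ if at least $T/(8k)$ entries of $\Lambda$ are within $\rho$ of $p$. Our lower order costs will be absorbed by the estimate
\begin{equation}
\label{for-low}
n^{3/4}(k\log n)^{O(1)}\le n^{4/5}k^{O(1)}\le n+k^{O(1)}.
\end{equation}

\subsection{Small Instances and Sequential Tests}

The first lemma solves a small instance. It also returns a distribution which shows that the available centers are poor at every smaller radius.

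\begin{lemma}
\label{lem-game}
Given nonempty sets $X,K\subseteq P$, we can compute in $|X||K|(k\log n)^{O(1)}$ time a distance $\rho$ of the metric, a list $\Lambda\in K^T$, and a distribution $\nu$ on $X$ such that:
\begin{enumerate}
\item[(i)] $(\rho,\Lambda)$ supports every point of $X$;
\item[(ii)] $\nu(\{x:\|x-c\|<\rho\})<1/(4k)$ for every $c\in K$;
\item[(iii)] $(\rho,\nu)$ belongs to a family of at most $n^{T+4}$ pairs that depends on $X$ but not on $K$.
\end{enumerate}
\end{lemma}
\begin{proof}
For a threshold $\sigma$, consider the following run. Give each point of $X$ weight $1$, and repeat this step $T$ times: find $c\in K$ such that $B(c,\sigma)$ holds at least a $1/(4k)$ fraction of the current weight, append $c$ to the list, and halve the weights in that ball. If no such $c$ exists, the run is \emph{stuck}.

After a complete run, the total weight is at most
\[
n\Big(1-\frac1{8k}\Big)^T\le e^{-3T/(32k)}.
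\]
A point lying in $h$ of the chosen balls has weight $2^{-h}$. Hence $h\ge3T/(32k\ln2)\ge T/(8k)$.

Let $\sigma_1<\dots<\sigma_m$ be the distinct distances between $X$ and $K$. The run for $\sigma_m$ is complete. If the run for $\sigma_1$ is complete, return $\rho=\sigma_1$, its list, and the uniform distribution. The sets in (ii) are then empty.

Otherwise, perform a bisection that keeps a stuck lower end and a complete upper end; this needs no monotonicity. It finds $i$ such that the run for $\sigma_{i-1}$ is stuck and the run for $\sigma_i$ is complete. Return $\rho=\sigma_i$, the list of the complete run, and the normalized final weights of the stuck run. This gives (i) and (ii).

Given $X$, the distribution $\nu$ is determined by one distance and a list of fewer than $T$ points. There are at most $n^2\cdot n^T$ such choices and at most $n^2$ choices of $\rho$, which proves (iii). There are $O(\log n)$ runs, each taking $O(T|X||K|)$ time.
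\qed
\end{proof}

To pass from a sample to the whole set, we use the usual union bound.

\begin{lemma}
\label{lem-net}
Fix $\epsilon\in(0,1)$ and a family of at most $n^{T+4}$ subsets of a nonempty set $R$. With probability at least $1-n^{-2}$, a sample of $\lceil\epsilon^{-1}(T+6)\ln n\rceil$ independent uniform points of $R$ meets every member of size at least $\epsilon|R|$.
\end{lemma}
\begin{proof}
Each such member is missed with probability at most $n^{-(T+6)}$.
\qed
\end{proof}

We will also have to find a few exceptional points among $n$. Estimating a probability reliably for every point would cost a factor $\log n$. The next test avoids this by stopping early on the other points.

\begin{lemma}
\label{lem-test}
Let $\beta,\eta\in(0,1/2]$. Declare one of the ranges $[0,\beta]$ and $[2\beta,1]$ \emph{wanted} and the other \emph{unwanted}. There is a test that tosses a coin of unknown bias and then keeps or discards it, with the following properties.
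\begin{enumerate}
\item[(i)] A coin with wanted bias is kept with probability at least $1-\eta$.
\item[(ii)] A coin with unwanted bias is kept with probability at most $n^{-3}$, and is tossed $O(\beta^{-1}\log(1/\eta))$ times in expectation.
\item[(iii)] Every coin is tossed $O(\beta^{-1}\log(1/\eta)\log^2n)$ times in the worst case.
\end{enumerate}
\end{lemma}
\begin{proof}
In stage $i=1,\dots,\lceil3\log_2n\rceil$, make $m_i=\lceil16\beta^{-1}\ln(2^i/\eta)\rceil$ new tosses. Discard the coin unless the frequency of heads is strictly on the wanted side of $3\beta/2$. Keep it if it survives all stages.

For a bias in either range, the Chernoff bounds show that stage $i$ errs with probability at most $e^{-\beta m_i/16}\le\eta2^{-i}$. Summing over $i$ gives (i). An unwanted coin survives stage $i$ with probability at most $2^{-i}$. So it is kept with probability at most $n^{-3}$, and its expected number of tosses is at most $\sum_i2^{-(i-1)}m_i$. This gives (ii). Summing all $m_i$ gives (iii).
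\qed
\end{proof}

\subsection{Supporting a Small Set of Points}

We now keep $X$ small but allow all of $P$ as centers. Algorithm~\ref{alg-support} collects the centers that do well against the distribution from Lemma~\ref{lem-game}. Testing every point at the scale $1/k$ in each of $O(k)$ rounds would cost $O(nk^2)$. We choose the scale at random instead. This makes a round much cheaper and still finds $\Omega(1)$ new points of $O$ in expectation.

\begin{algorithm}[ht]
\caption{Supporting a small set}
\label{alg-support}
\textbf{Input:} $P$, $k$, and a nonempty set $X\subseteq P$.
\begin{enumerate}
\item Set $H=\emptyset$ and perform $400k$ rounds of the following steps.
\begin{enumerate}
\item Let $Y$ consist of $\lceil\sqrt n\,(T+6)\ln n\rceil$ independent uniform points of $P$.
\item Apply Lemma~\ref{lem-game} to $X$ and $K=H\cup Y$, obtaining $\rho,\Lambda,\nu$. For $c\in P$, write $q(c)=\nu(\{x:\|x-c\|<\rho\})$.
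\item Draw $i$ uniformly from $\{1,\dots,2k\}$ and set $\beta=i/(4k)$.
\item For each $c\in P$, apply Lemma~\ref{lem-test} to a coin of bias $q(c)$, with $\eta=1/2$ and wanted range $[2\beta,1]$. Add $c$ to $H$ if the coin is kept.
\end{enumerate}
\item Return the pair $(\rho,\Lambda)$ of a round with smallest $\rho$.
\end{enumerate}
\end{algorithm}

The values $q(c)$ are never computed. To toss the coin of $c$, we draw $x$ from $\nu$ and query $\|x-c\|$. This takes constant time once an alias table~\cite{Walker} for $\nu$ has been built.

\begin{lemma}
\label{lem-support}
The output of Algorithm~\ref{alg-support} always supports every point of $X$, and it satisfies $\rho\le r_0$ with probability at least $0.99$. If $|X|\le n^{1/4}(k\log n)^{O(1)}$, the expected running time is $O(nk\log k)+k^{O(1)}$.
\end{lemma}
\begin{proof}
The first claim is Lemma~\ref{lem-game}(i).

Call a round \emph{bad} if its radius $\rho$ exceeds $r_0$. Condition on everything up to step (b) of a bad round. Every point of $X$ is at distance less than $\rho$ from $O$, so $\sum_{o\in O}q(o)\ge1$. If $q(o)\ge2\beta$, then $q(o)\ge1/(2k)$, and Lemma~\ref{lem-game}(ii) shows that $o\notin H$. In that case $o$ enters $H$ with probability at least $1/2$. Moreover,
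\[
\Pr[2\beta\le q(o)]=\frac{\lfloor2k\,q(o)\rfloor}{2k}\ge q(o)-\frac1{2k}.
\]
Thus the expected number of new points of $O$ entering $H$ in this round is at least
\[
\frac12\sum_{o\in O}\Big(q(o)-\frac1{2k}\Big)\ge\frac14 .
\]
At most $k$ points of $O$ ever enter $H$, so the expected number of bad rounds is at most $4k$. By Markov's inequality, all $400k$ rounds are bad with probability at most $1/100$.

For the running time, fix a round and call $c$ \emph{exceptional} if $q(c)\ge1/(4k)$. By Lemma~\ref{lem-game}(iii), the exceptional set belongs to a family of at most $n^{T+4}$ sets that is fixed before $Y$ is drawn. By Lemma~\ref{lem-game}(ii), it is disjoint from $Y$. Lemma~\ref{lem-net} with $\epsilon=n^{-1/2}$ therefore bounds its expected size by $\sqrt n+1/n$. Each exceptional point costs $O(k\log^2n)$ tosses.

Every other point has unwanted bias, since $\beta\ge1/(4k)$. We have
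\[
\mathbb{E}[1/\beta]=\frac1{2k}\sum_{i=1}^{2k}\frac{4k}{i}=O(\log k),
\]
so these points cost $O(n\log k)$ expected tosses per round. In expectation, at most $n^{-2}$ of them are kept. Hence $H$ grows by $O(\sqrt n)$ points per round in expectation, and $\mathbb{E}|K|\le\sqrt n\,(k\log n)^{O(1)}$ in every round. The calls to Lemma~\ref{lem-game} thus take $n^{3/4}(k\log n)^{O(1)}$ expected time. Summing over the rounds and using~(\ref{for-low}) completes the proof.
\qed
\end{proof}

\subsection{From Small Sets to All Points}

A pair that supports a random sample also supports almost all other points. Algorithm~\ref{alg-cand} isolates the remaining points and repeats. Four phases suffice, so we can afford to draw $O(k\log k)$ candidates from each phase.

\begin{algorithm}[ht]
\caption{Candidate centers}
\label{alg-cand}
\textbf{Input:} $P$ and $k$.
\begin{enumerate}
\item If $n<30$, return $S=P$. Otherwise set $R=P$.
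\item For $e=1,2,3,4$, as long as $R\neq\emptyset$:
\begin{enumerate}
\item Let $X$ consist of $\lceil n^{1/4}(T+6)\ln n\rceil$ independent uniform points of $R$.
\item Run Algorithm~\ref{alg-support} on $X$, obtaining $(\rho_e,\Lambda_e)$. Write $\mu_e(p)$ for the fraction of entries of $\Lambda_e$ within $\rho_e$ of $p$.
\item For each $p\in R$, apply Lemma~\ref{lem-test} to a coin of bias $\mu_e(p)$, with $\beta=1/(16k)$, $\eta=1/(100k)$, and wanted range $[0,\beta]$. Remove $p$ from $R$ if the coin is discarded.
\end{enumerate}
\item Draw $\lceil16k\ln(100k)\rceil$ independent uniform entries from each computed list $\Lambda_e$, and return the set $S$ of all of them.
\end{enumerate}
\end{algorithm}

Here the coin of $p$ is tossed by querying its distance to a random entry of $\Lambda_e$. Put $s_0=4\lceil16k\ln(100k)\rceil$.

\begin{theorem}
\label{the-cand}
Algorithm~\ref{alg-cand} returns a set $S$ of at most $s_0=O(k\log k)$ points in expected time $O(nk\log k)+k^{O(1)}$. For every fixed $W\subseteq P$ with $|W|\le k$, with probability at least $0.9$ all points of $W$ are within $r_0$ of $S$.
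\end{theorem}
\begin{proof}
We may assume $n\ge30$. In phase $e$, let $R'$ be the set of points of $R$ that $(\rho_e,\Lambda_e)$ does not support. There are at most $n^{T+2}$ possible pairs $(\rho_e,\Lambda_e)$, and $R'$ is disjoint from $X$. By Lemma~\ref{lem-net}, $|R'|<n^{-1/4}|R|$ except with probability $n^{-2}$.

Each point of $R\setminus R'$ has $\mu_e(p)\ge1/(8k)=2\beta$, which is an unwanted bias. So it costs $O(k\log k)$ expected tosses. The set $R'$ has expected size $O(n^{3/4})$, and each of its points costs $(k\log n)^{O(1)}$ tosses. Together with Lemma~\ref{lem-support} and~(\ref{for-low}), this gives the running time.

For the last claim, we bound the probabilities of four events.
\begin{enumerate}
\item \emph{$R$ is nonempty at the end.} In a phase, all of $R\setminus R'$ is removed except with probability $n^{-2}$. So, except with probability $8n^{-2}<0.01$, every phase shrinks $R$ to less than an $n^{-1/4}$ fraction of its size. Then $R$ ends empty.
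\item \emph{Some $\rho_e$ exceeds $r_0$.} This has probability at most $0.04$ by Lemma~\ref{lem-support}.
\item \emph{Some $w\in W$ is removed in a phase $e$ with $\mu_e(w)\le1/(16k)$.} This has probability at most $4k\eta=0.04$ by Lemma~\ref{lem-test}(i).
\item \emph{None of the above occurs, but some $w\in W$ is farther than $r_0$ from $S$.} Here each $w$ has a phase $e$ with $\mu_e(w)>1/(16k)$ and $\rho_e\le r_0$. The draws from $\Lambda_e$ in step 3 all miss $B(w,r_0)$ with probability at most $1/(100k)$. So this event has probability at most $0.01$.
\end{enumerate}
The four bounds sum to $0.1$.
\qed
\end{proof}

\section{Balanced Clustering Algorithms}
\label{sec-alg}

Each algorithm below builds a candidate set and passes it to Theorem~\ref{the-select}. The output is therefore always a valid clustering. Only its radius and the running time are random.

\subsection{A $2$-Approximation for Metric $k$-BCenter}

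Fix an optimal balanced clustering $C_1,\dots,C_k$ with centers $o_1,\dots,o_k$, and apply Theorem~\ref{the-cand} with $W=\{o_1,\dots,o_k\}$. With probability at least $0.9$, every $o_j$ is within $r_0\le r_{opt}$ of $S$. By the triangle inequality, we then have:
\begin{equation}
\label{for-cover}
\text{every $C_j$ is contained in $B(c,2r_{opt})$ for some $c\in S$.}
\end{equation}
So the optimal partition has radius at most $2r_{opt}$ with suitable centers from $S$. Theorem~\ref{the-select} with $s=O(k\log k)$ finds a clustering at least as good, and we obtain our main theorem.

\begin{theorem}
\label{the-main}
There is an algorithm with expected running time $O(nk\log k)+k^{O(k)}$ that returns a $2$-approximation of Metric $k$-BCenter with probability at least $0.9$.
\end{theorem}

\begin{remark}
We can stop a run at ten times its expected time bound and keep the best of $O(\log(1/\delta))$ runs. This gives a worst-case time bound and failure probability $\delta$. Also, the set $S$ does not depend on the size bounds. The argument for~(\ref{for-cover}) applies to any fixed partition of $P$ into $k$ clusters with centers in $P$, so $S$ can serve as the candidate set for other constrained $k$-center problems.
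\end{remark}

\subsection{A $2$-Approximation with Centers in Their Own Clusters}

In~(\ref{for-cover}), several clusters may use the same point of $S$, and that point may lie in none of them. For a large cluster, uniform sampling finds a member that can act as its center. A small cluster may be missed by any sample of size independent of $n$. We therefore merge small clusters, and restore their number by splitting a large one.

Put $t=n/(2k^2)$. If $t<4s_0$, then $n=k^{O(1)}$. We can then try all $k$-subsets of $P$ as centers and solve the proper problem exactly by flows in $k^{O(k)}$ time. The resulting radius is at most $2r_{opt}$, because every $C_j$ has diameter at most $2r_{opt}$.

From now on assume $t\ge4s_0\ge4k$. Let $C_1$ be a largest optimal cluster, so $|C_1|\ge n/k=2kt$. After computing $S$, let $Q$ consist of $\lceil8k^2\ln(20k)\rceil$ independent uniform points of $P$.

\begin{lemma}
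\label{lem-Q}
With probability at least $0.9$, every $C_j$ with at least $t/2$ points meets $Q\setminus S$, and $C_1$ contains $k$ distinct points of $Q\setminus S$.
\end{lemma}
\begin{proof}
Since $|S|\le t/4$, each such cluster has at least $t/4$ points outside $S$. Also, $C_1\setminus S$ contains $k$ disjoint sets of at least $t/4$ points each. It suffices for $Q$ to meet these at most $2k$ sets. Each holds at least a $1/(8k^2)$ fraction of $P$, so it is missed with probability at most $1/(20k)$.
\qed
\end{proof}

\begin{lemma}
\label{lem-proper}
If~(\ref{for-cover}) and the conclusion of Lemma~\ref{lem-Q} hold, then there is a proper balanced clustering of radius at most $2r_{opt}$ with centers in $S\cup Q$.
\end{lemma}
\begin{proof}
A subset of an optimal cluster has radius at most $2r_{opt}$ about any of its members. If $L\ge t/2$, every $C_j$ meets $Q$ and we are done. So let $L<t/2$. Call $C_j$ \emph{small} if $|C_j|<t$ and \emph{large} otherwise. Let $g$ be the number of small clusters. Since $C_1$ is large, $g\le k-1$.

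By~(\ref{for-cover}), there is an inclusion-minimal set $M\subseteq S$ such that every small cluster lies in $B(c,2r_{opt})$ for some $c\in M$. By minimality, each $c\in M$ has a small cluster $C(c)$ that is contained in its ball and in the ball of no other point of $M$. Hence $|M|\le g$. Moreover,
\begin{equation}
\label{for-private}
C(c)\cap M\subseteq\{c\},
\end{equation}
because an optimal cluster is contained in the ball of radius $2r_{opt}$ about each of its members.

Assign every small cluster to one point of $M$ whose ball contains it. For $c\in M$, form a new cluster with center $c$: take the union of the clusters assigned to $c$, delete all points of $M$, and add $c$. This cluster has radius at most $2r_{opt}$. By~(\ref{for-private}) it contains $C(c)$, so it has at least $L$ points. It has at most $(k-1)t+1\le n/k\le U$ points.

Next delete the points of $M$ from the large clusters. Each keeps at least $t-k\ge t/2>L$ points, including a point of $Q\setminus S$, which we take as its center. We now have a partition of $P$ into $k-g+|M|$ clusters of admissible sizes, each containing its center.

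Finally, $C_1\setminus M$ has at least $2kt-k\ge kL$ points, and at least $k$ of them are in $Q\setminus S$. Split it into $g-|M|+1\le k$ clusters, each with at least $L$ points and each containing a point of $Q\setminus S$ as its center. This gives exactly $k$ clusters.
\qed
\end{proof}

The merging and splitting occur only in the analysis. The algorithm applies the proper version of Theorem~\ref{the-select} to $S\cup Q$, enlarged arbitrarily if it has fewer than $k$ points. This set has size $O(k^2\log k)$, which gives the following result.

\begin{theorem}
\label{the-proper}
There is an algorithm with expected running time $O(nk^2\log k)+2^{O(k^2\log k)}$ that returns a proper $2$-approximation of Metric $k$-BCenter with probability at least $0.8$.
\end{theorem}

\subsection{A Deterministic $3$-Approximation}

Gonzalez's algorithm~\cite{G85} finds, in $O(nk)$ time, a set $S$ of $k$ points such that every point of $P$ is within $2r_0$ of $S$. This is the candidate set used in~\cite{Ding}. In the metric problem the optimal centers belong to $P$, so each $o_j$ is within $2r_{opt}$ of some $c\in S$, and $C_j\subseteq B(c,3r_{opt})$. We apply Theorem~\ref{the-select} with $s=k$.

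\begin{theorem}
\label{the-det}
A $3$-approximation of Metric $k$-BCenter can be computed deterministically in $O(nk)+2^{O(k)}$ time.
\end{theorem}

When $P\subset\mathbb{R}^d$ and the centers may lie anywhere, Ding~\cite[Lemma 6]{Ding} proved that some $k$-tuple of Gonzalez's points, with repetitions, gives a $4$-approximation. Theorem~\ref{the-select} finds the best tuple with $nk$ distance computations.

\begin{corollary}
\label{cor-euc}
Let $P\subset\mathbb{R}^d$. With centers restricted to $P$ and constant $k$, a proper $2$-approximation can be found with probability at least $0.8$ in $O(nd)$ expected time. With unrestricted centers, a $4$-approximation can be found deterministically in $O(nkd)+2^{O(k)}$ time.
\end{corollary}

\section{Appendix}

Two questions remain about Theorems~\ref{the-main} and~\ref{the-det}. Can a fast algorithm go below the factor $2$? Can a fast deterministic algorithm go below $3$? Both answers are negative. The instances below have a proper clustering of radius $1$, and the algorithm's output need not be proper, so the bounds apply to both versions of the problem.

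\begin{theorem}
\label{the-lb2}
For $k=3$, a randomized algorithm that achieves a factor below $2$ with constant probability needs $\Omega(n^2)$ distance queries.
\end{theorem}
\begin{proof}
Take two blocks $A$ and $B$ of $m+1$ points each, with $L=1$ and $U=m\ge2$. Distances within a block are $1$. Distances between the blocks are $2$, except for one uniformly random pair $(a,b)$ at distance $1$. The clusters $\{a,b\}$, $A\setminus\{a\}$, and $B\setminus\{b\}$ have radius $1$.

In any balanced clustering, some block contains at most one of the three centers, counted with multiplicity. A point of that block is therefore assigned to a center in the other block. If the radius is below $2$, this point and its center form the pair $\{a,b\}$.

Fix the random choices of an algorithm that makes at most $q$ queries, and consider its run when all queries between the blocks are answered by $2$. The algorithm can succeed only if $(a,b)$ is queried in this run, or is the first pair between the blocks used by its output. So the success probability is at most $(q+1)/(m+1)^2$. By Markov's inequality, the bound extends to the expected number of queries.
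\qed
\end{proof}

For the second question, we must hide an optimal center and also all of its neighbors.

\begin{theorem}
\label{the-lb3}
For $k=4$ and $L=U=n/4$, a deterministic algorithm that achieves a factor below $3$ needs $\Omega(n^{3/2})$ distance queries.
\end{theorem}
\begin{proof}
Let $m$ be a large perfect square divisible by $10$. Let $n=8m$, so $L=U=2m$. There are three blocks $A$, $B$, and $Z=X\cup Y$, with
\[
|A|=3m,\qquad|B|=3m-1,\qquad|X|=m,\qquad|Y|=m+1.
\]
Fix two \emph{hubs} $h_A\in A$ and $h_B\in B$. The following distances are set in advance. A hub is at distance $1$ from the other points of its block, at distance $2$ from the points of $Y$, and at distance $3$ from all remaining points. Pairs within $X$ have distance $1$. The other pairs within $A$, within $B$, or within $Y$ have distance $2$. A \emph{cross pair} consists of two non-hub points in different blocks.

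\smallskip\noindent\emph{The adversary.}
Suppose the algorithm makes $q\le m^{3/2}/100$ queries, none of them repeated. A point is \emph{light} while fewer than $m/10$ of its cross pairs have been answered by $2$.
\begin{itemize}
\item A cross pair is answered by $2$ if both points are currently light, and by $3$ otherwise.
\item For each $x\in X$, the first $\sqrt m$ queries between $x$ and $Y$ are answered by $1$, and later ones by $2$.
\end{itemize}
When the algorithm stops, call a point \emph{free} if it is still light and is neither a hub nor an output center. The number of points that are not free is at most $20q/m+6\le\sqrt m/4$. Every queried cross pair of two free points was answered by $2$.

\smallskip\noindent\emph{The hidden solution.}
At most $q/\sqrt m\le m/100$ points of $X$ had $\sqrt m$ or more queries with $Y$. So there is a free point $x^*\in X$ whose queries with $Y$ were all answered by $1$.

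At most $(\sqrt m/4)\sqrt m=m/4$ points of $Y$ received the answer $1$ with a point of $X$ that is not free. Choose a free point $o\in Y$ that is not among them. Since $o$ is light, it was queried with fewer than $m/10$ free points of $A\cup B$. Choose sets $A'\subseteq A$ and $B'\subseteq B$ of free points never queried with $o$, with $|A'|=m$ and $|B'|=m-1$.

We now fix the remaining distances. The point $o$ is at distance $1$ from all of $A'\cup B'$. Every other unqueried cross pair has distance $2$ if both points are free, and $3$ otherwise. An unqueried pair $(x,y)\in X\times Y$ has distance $1$ if $x=x^*$, and $2$ otherwise.

All nonzero distances lie in $\{1,2,3\}$. So the triangle inequality can fail only if two points at distance $3$ are joined by two steps of length $1$. Such points are in different blocks, so one of the steps joins $o$ to $A'\cup B'$. If $o$ is an endpoint, the other endpoint is a hub, which is at distance $2$ from $o$. If $o$ is the middle point, both endpoints are free by the choice of $o$, so their distance is at most $2$. We have thus defined a metric consistent with all answers.

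The four sets
\[
A\setminus A',\qquad B\setminus B',\qquad Z\setminus\{o\},\qquad\{o\}\cup A'\cup B'
\]
have $2m$ points each, and have radius $1$ about $h_A$, $h_B$, $x^*$, and $o$, respectively.

\smallskip\noindent\emph{The output.}
Suppose the algorithm's clustering has radius below $3$. No output center is free. Hence a center outside $A$ can serve at most $m/10+1$ points of $A$, and the same holds for $B$. A center outside $Z$ can serve at most $m/10$ points of $X$. Since $2m+4(m/10+1)<3m-1$, each of $A$ and $B$ must contain at least two centers, counted with multiplicity. This leaves no center in $Z$. Then at most $4m/10<|X|$ points of $X$ are served, a contradiction.
\qed
\end{proof}

\end{document}
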